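# Sharp second-order error bounds for surrogate-based Bayesian optimal experimental design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error made when a surrogate replaces the parameter-to-observable map in the inner loop of the double-loop Monte Carlo estimator of the expected information gain (EIG). Wu, O'Leary-Roseberry, Chen and Ghattas bounded this error by $C\varepsilon$, where $\varepsilon$ is the root mean square error of the surrogate and $C$ depends on the samples. Under the same assumptions, we prove an explicit bound of order $\varepsilon^2+\varepsilon N^{-1/2}+\varepsilon\Delta_n^{1/2}$ for all inner and outer sample sizes $n$ and $N$. The quantity $\Delta_n$ does not depend on the surrogate and tends to zero as $n\to\infty$. For maps with a bounded $q$-th moment, $2\le q<\infty$, we determine the worst-case error up to constants, jointly in $\varepsilon$, $n$, $N$ and the signal-to-noise ratio. The constant in the first bound must grow exponentially with the number of sensors. Adding the outer sample to the inner loop removes both this growth and the term in $\Delta_n$.

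## 1 Introduction

The parameters of a physical model are usually inferred from a few noisy measurements, and the quality of the inference depends on where these are taken. Bayesian optimal experimental design (OED) selects the sensor locations that maximize the expected information gain (EIG). For a nonlinear model, the EIG is a nested integral, commonly estimated by double-loop Monte Carlo (DLMC). With $N$ outer samples and $n$ inner samples for each of them, this takes $N(n+1)$ model evaluations, which is rarely affordable for a partial differential equation (PDE).

Wu, O'Leary-Roseberry, Chen and Ghattas [1] generate the $N$ data vectors with the true model and evaluate the inner loop with a neural network surrogate. Their Theorem 1 states that a surrogate with root mean square error $\varepsilon$ changes the estimate by at most $C\varepsilon$ when $n$ is large enough. The constant $C$ depends on the samples, in particular through the reciprocals of the estimated normalization constants. This leaves open how accurate the surrogate must be at given sample sizes.

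Related work has addressed (1) stability of the exact EIG and of Gaussian-smoothed entropy [2, 3], (2) stability of other design criteria [4, 5] and of Laplace approximations built on surrogates [6], (3) bias, variance and cost of DLMC and its multilevel and multi-fidelity variants [7, 8, 9], and (4) variational and contrastive bounds on the EIG [10, 11, 12].

The closest stability result is that of Duong, Helin and Rojo-Garcia [2]. They prove an $O(\varepsilon)$ bound under fourth moment assumptions and show that this rate is sharp. In their setting the surrogate also generates the data, which it does not in [1]. For true data and exact integrals, a better rate follows from two known facts. The error is then the Kullback–Leibler (KL) divergence between the true and surrogate data distributions [10, 11], and by convexity this divergence is at most $\varepsilon^2/2$ in units of the noise [2, Lemma 3.8]. That argument does not apply to a finite inner loop, because the data are not drawn from the mixture that the inner samples define.

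Here, we resolve the finite-sample problem.

- Theorem 1 gives a second-order bound under the assumptions of [1], for all $n$ and $N$.
- Theorem 2 gives matching upper and lower bounds over every moment class.
- Theorem 3 gives bounds with absolute constants, including one that is uniform over designs, for a slightly modified estimator. Proposition 1 shows that no absolute constant is possible in Theorem 1.

The proofs use the exchangeability argument behind contrastive bounds [10, 12], an inequality of Pinsker and Barron [13], and Stone's cone covering [14]. The main new tool is Lemma 1, a bound on leave-one-out Gaussian likelihood weights that holds for every configuration of points.

Section 2 sets up the OED problem. Section 3 describes the estimators and analyzes their errors. Section 4 contains the examples that give the lower bounds, and Section 5 concludes.

## 2 Problem setup

### 2.1 Bayesian inverse problems

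Let $m$ be a parameter, possibly infinite-dimensional, with prior $\mu_{\rm pr}$. Let $\mathbf F_d(m)\in\mathbb R^d$ collect the model outputs at $d$ candidate sensors. A design is a matrix $\mathbf W\in\mathbb R^{r\times d}$ that selects $r$ of them, and $\mathcal W$ is the finite set of designs. The data are $\mathbf W\mathbf F_d(m)$ plus independent $\mathcal N(0,\Gamma)$ noise, with $\Gamma$ positive definite. After multiplication by $\Gamma^{-1/2}$, they take the form
$$
Y=X+Z,\qquad X=\Gamma^{-1/2}\mathbf W\mathbf F_d(m),\qquad Z\sim\mathcal N(0,I_r).
$$
We write $|\cdot|$ for the Euclidean norm and $\varphi$ for the density of $Z$. The likelihood is $\varphi(y-X)$, and the normalization constant is $\pi(y)=\mathbb E\,\varphi(y-X)$.

### 2.2 Expected information gain and optimal design

The EIG is the mean KL divergence of the posterior from the prior,
$$
\Psi(\mathbf W)=\mathbb E\log\frac{\varphi(Y-X)}{\pi(Y)},
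$$
and the OED problem is to maximize it over $\mathcal W$. Except in Section 3.6, the design is fixed and omitted from the notation.

## 3 Computational methods

### 3.1 Double-loop Monte Carlo estimator

One outer iteration draws independent prior samples $m_0,\dots,m_n$, with outputs $X_0,\dots,X_n$, and sets $Y=X_0+Z$. We call $X_1,\dots,X_n$ the inner samples. Let
$$
a_j=\varphi(Y-X_j),\qquad S=\sum_{j=1}^n a_j,\qquad A=a_0+S .
$$
The DLMC estimator $\Psi^{dl}$ is the average of $\log(na_0/S)$ over $N$ independent outer iterations. The prior contrastive estimator $\Psi^{dl}_+$ of [12] is the average of $\log((n+1)a_0/A)$. It is known that $\mathbb E\Psi_+^{dl}\le\Psi\le\mathbb E\Psi^{dl}$ [11, 12]. We measure the resolution of the inner loop by
$$
g=\log\Big(1+\frac{a_0}{S}\Big),\qquad \Delta_n=\mathbb E g=\mathbb E\Psi^{dl}-\mathbb E\Psi_+^{dl}+\log\Big(1+\frac1n\Big).
$$
Up to the last term, $\Delta_n$ is the width of this standard enclosure of the EIG.

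### 3.2 DLMC with a surrogate

Let $\tilde{\mathbf F}_d$ be any fixed measurable surrogate. Set $\tilde X=\Gamma^{-1/2}\mathbf W\tilde{\mathbf F}_d(m)$ and $V=\tilde X-X$. We assume
$$
\mathbb E|X|^2<\infty,\qquad \mathbb E|V|^2\le\varepsilon^2. \tag{1}
$$
The hypotheses of [1, Theorem 1] imply (1) for every design, with $\varepsilon$ equal to their error bound times $\|\Gamma^{-1}\|^{1/2}$.

With the same samples and the same $Y$, put $\tilde a_j=\varphi(Y-\tilde X_j)$, and let $\tilde S$ and $\tilde A$ be the corresponding sums. The estimator $\Psi^{nn}$ of [1] averages $\log(na_0/\tilde S)$. We define $\Psi_+^{nn}$ as the average of $\log((n+1)a_0/\tilde A)$. Thus $\Psi^{nn}-\Psi^{dl}$ and $\Psi_+^{nn}-\Psi_+^{dl}$ are averages of $N$ independent copies of
$$
D=\log(S/\tilde S)\qquad\text{and}\qquad D^+=\log(A/\tilde A),
$$
respectively. All these logarithms are integrable under (1).

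We use exchangeability in the following form. Let $f(Y;m_0;m_1,\dots,m_n)$ be nonnegative or integrable, and symmetric in its last $n$ arguments. Then
$$
\mathbb Ef=\frac1{n+1}\,\mathbb E\sum_{i=0}^n\int\varphi(y-X_i)\,f\big(y;m_i;(m_k)_{k\ne i}\big)\,dy, \tag{2}
$$
since each of the $n+1$ summands has expectation $\mathbb Ef$.

### 3.3 Leave-one-out likelihood weights

The surrogate may be very inaccurate at a few samples. The next lemma limits the total influence that any one point can have.

**Lemma 1.** *Let $n\ge1$ and $x,x_0,\dots,x_n\in\mathbb R^r$. For $y\in\mathbb R^r$ define*
$$
a_i=\varphi(y-x_i),\quad S_i=\sum_{k\ne i}a_k,\quad g_i=\log\Big(1+\frac{a_i}{S_i}\Big),\quad u_i=\min\Big\{1,\frac{\varphi(y-x)}{S_i}\Big\},
$$
*and let $B_i=\{y:a_i>S_i\}$. Then*
$$
\sum_{i=0}^n\int_{B_i}a_iu_i\Big(1+\frac{|y-x|^2}{g_i}\Big)dy\le M_r:=264\,r\,11^r .
$$

*Proof.* We may take $x=0$. The sets $B_i$ are disjoint, and $g_i>\log 2>1/2$ on $B_i$.

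The unit sphere has a $1/4$-net with at most $9^r$ points. Hence $\mathbb R^r\setminus\{0\}$ splits into at most $9^r$ cones, within each of which any two unit vectors have inner product at least $7/8$. In each cone, consider the indices $i$ with $|x_i|\ge\sqrt r$. If there are any, mark one for which $|x_i|$ is smallest.

For a marked index $i$, put $t=\varphi(y)/S_i$. Then
$$
|y|^2=|y-x_i|^2+2\log(a_i/S_i)+2\log(1/t).
$$
Since $\min\{1,t\}\log(1/t)\le 1/e$, we get $u_i|y|^2\le|y-x_i|^2+2g_i+1$. The $i$-th integral is therefore at most
$$
\int a_i\,(5+2|y-x_i|^2)\,dy=5+2r .
$$

For an unmarked index $i$, we claim that
$$
a_iu_i\le(2\pi)^{-r/2}\exp\big(r/2-\sqrt r\,|y|/8\big). \tag{3}
$$
If $|y|\le2\sqrt r$, this follows from $a_iu_i\le(2\pi)^{-r/2}$. If $|y-x_i|\ge|y|/8$, it follows from $|y|^2/128\ge\sqrt r\,|y|/8-r/2$. In the remaining case, $|x_i|>\frac78|y|>\sqrt r$. The cone of $x_i$ then has a marked index $k\ne i$ with $\sqrt r\le|x_k|\le|x_i|$, and
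$$
\log\frac{a_k}{\varphi(y)}=\langle y,x_k\rangle-\tfrac12|x_k|^2\ge|x_k|\big(\tfrac78|x_i|-\tfrac18|y|-\tfrac12|x_i|\big)\ge\tfrac18\sqrt r\,|y| .
$$
As $u_i\le\varphi(y)/a_k$, this proves (3).

By disjointness and $\sqrt r\,|y|\ge\|y\|_1$, the unmarked indices together contribute at most
$$
\Big(\frac e{2\pi}\Big)^{r/2}\int(1+2|y|^2)e^{-\|y\|_1/8}dy=\Big(\frac e{2\pi}\Big)^{r/2}16^r(1+256r)\le11^r(1+256r).
$$
Finally, $9^r(5+2r)+11^r(1+256r)\le M_r$. ∎

### 3.4 Error analysis

**Theorem 1.** *Assume (1), and let $K_r=300\,r\,11^r$. For all $n,N\ge1$,*
$$
\mathbb E\,|\Psi^{nn}-\Psi^{dl}|\le K_r\,\varepsilon^2+2\varepsilon\sqrt{K_r\Delta_n}+\frac{\varepsilon}{\sqrt N}. \tag{4}
$$
*Moreover, $\Delta_n\le\log2+2\,\mathbb E|X|^2$, and $\Delta_n\to0$ as $n\to\infty$.*

*Proof.* We first control $D^+$. We then bound $D-D^+$ separately on the event $B=\{a_0>S\}$ and on its complement.

*Step 1: the contrastive error.* Let $w_j=a_j/A$ and $\tilde w_j=\tilde a_j/\tilde A$ for $0\le j\le n$. Put
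$$
\Lambda=\log\frac{w_0}{\tilde w_0},\qquad H=\sum_{j=0}^n w_j\log\frac{w_j}{\tilde w_j}\ge0 .
$$
As functions of $y$, both $A$ and $\tilde A$ integrate to $n+1$. Hence (2) gives
$$
\mathbb Ee^{-D^+}=\mathbb Ee^{-\Lambda}=1,\qquad \mathbb E\Lambda=\frac1{n+1}\mathbb E\int AH\,dy=\mathbb EH. \tag{5}
$$
Also,
$$
D^++\Lambda=\log(a_0/\tilde a_0)=-\langle Z,V_0\rangle+\tfrac12|V_0|^2. \tag{6}
$$
So $\kappa=\mathbb ED^+$ is nonnegative by Jensen's inequality, and $\kappa+\mathbb EH\le\varepsilon^2/2$.

The function $\psi(u)=e^{-u}-1+u\ge0$ satisfies
$$
|u|\le\psi(u)+\sqrt{2\psi(u)}. \tag{7}
$$
For $u\le0$, this holds because $\psi(u)\ge u^2/2$. For $u\ge0$, put $p=1-e^{-u}$. Then $u=\psi(u)+p$ and $\psi(u)=-\log(1-p)-p\ge p^2/2$.

Let $T$ be the sum of the $N$ copies of $D^+$. By (5) and independence, $\mathbb E\psi(T)=N\kappa$. Thus (7) gives the Pinsker–Barron bound $\mathbb E|T|\le N\kappa+\sqrt{2N\kappa}$, and so
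$$
\mathbb E|\Psi_+^{nn}-\Psi_+^{dl}|\le\tfrac12\varepsilon^2+\varepsilon/\sqrt N. \tag{8}
$$
Since $\mathbb P(B)\le\Delta_n/\log2\le2\Delta_n$, inequality (7) and Cauchy–Schwarz also give
$$
\mathbb E\big[|D^+|\mathbf 1_B\big]\le\kappa+\sqrt{2\kappa\,\mathbb P(B)}\le\tfrac12\varepsilon^2+\varepsilon\sqrt{2\Delta_n}. \tag{9}
$$

*Step 2: the complement of $B$.* Let $\xi=D-D^+=\log\frac{1-w_0}{1-\tilde w_0}$. By the log-sum inequality,
$$
H\ge w_0\Lambda+(1-w_0)\xi=w_0\psi(\Lambda)+(1-w_0)\psi(\xi).
$$
Put $\eta=\sqrt{\tilde w_0}-\sqrt{w_0}$. The identity $\psi(u)-(e^{-u/2}-1)^2=2\psi(u/2)$ shows that $\eta^2\le w_0\psi(\Lambda)$. Consequently,
$$
(1-w_0)|\xi|=\big|(1-w_0)\psi(\xi)+\eta^2+2\sqrt{w_0}\,\eta\big|\le H+2\sqrt{w_0H}.
$$
We have $w_0\le-\log(1-w_0)=g$, and $w_0\le1/2$ outside $B$. Therefore
$$
\mathbb E\big[|D-D^+|\mathbf 1_{B^c}\big]\le2\,\mathbb EH+4\sqrt{\Delta_n\mathbb EH}\le\varepsilon^2+2\varepsilon\sqrt{2\Delta_n}. \tag{10}
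$$

*Step 3: the event $B$.* The log-sum inequality, applied in both directions, gives
$$
\begin{aligned}
D&\le\sum_{j=1}^n\frac{a_j}{S}\Big(-\langle Y-X_j,V_j\rangle+\tfrac12|V_j|^2\Big),\\
-D&\le\sum_{j=1}^n\frac{\tilde a_j}{\tilde S}\Big(\langle Y-\tilde X_j,V_j\rangle+\tfrac12|V_j|^2\Big).
\end{aligned} \tag{11}
$$
We use the first line when $S\ge\tilde S$ and the second otherwise. With $\omega_j=a_j/\max\{S,\tilde S\}$ and $\tilde\omega_j=\tilde a_j/\max\{S,\tilde S\}$, this yields $|D|\le U+\tilde U$, where
$$
\tilde U=\sum_{j=1}^n\tilde\omega_j\Big(|Y-\tilde X_j||V_j|+\tfrac12|V_j|^2\Big)
$$
and $U$ is the same expression without tildes.

The weights satisfy $\sum_j\tilde\omega_j\le1$ and $\tilde\omega_j\le\min\{1,\varphi(Y-\tilde X_j)/S\}$. The last denominator involves only the true outputs. We can therefore apply (2), exchange the sums over $i$ and $j$, and use Lemma 1 for each $j$ with $x_i=X_i$ and $x=\tilde X_j$. This gives
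$$
\mathbb E\Big[\mathbf 1_B\sum_{j=1}^n\tilde\omega_j|V_j|^2\Big(1+\frac{|Y-\tilde X_j|^2}{g}\Big)\Big]\le\frac{M_r}{n+1}\sum_{j=0}^n\mathbb E|V_j|^2\le M_r\varepsilon^2 .
$$
Since $\mathbb E\sum_j\tilde\omega_jg\le\Delta_n$, Cauchy–Schwarz gives
$$
\mathbb E[\tilde U\mathbf 1_B]\le\varepsilon\sqrt{M_r\Delta_n}+\tfrac12M_r\varepsilon^2 .
$$
The same argument with $x=X_j$ applies to $U$. Hence
$$
\mathbb E\big[|D|\mathbf 1_B\big]\le M_r\varepsilon^2+2\varepsilon\sqrt{M_r\Delta_n}. \tag{12}
$$

The left side of (4) is at most $\mathbb E|\Psi_+^{nn}-\Psi_+^{dl}|+\mathbb E|D-D^+|$. Adding (8), (9), (10) and (12) bounds it by
$$
(M_r+2)\varepsilon^2+(2\sqrt{M_r}+5)\,\varepsilon\sqrt{\Delta_n}+\varepsilon/\sqrt N,
$$
which implies (4).

*Step 4: the size of $\Delta_n$.* Let $\rho=\min_{1\le j\le n}|X_0-X_j|$, and let $\mathbb E_Z$ denote expectation over the noise alone. A Gaussian integral gives $\mathbb E_Z[a_0/a_j]=e^{|X_0-X_j|^2}$. By Jensen's inequality, $\mathbb E_Zg\le\log2+\rho^2$. Since $\mathbb E\rho^2\le\mathbb E|X_0-X_1|^2\le2\,\mathbb E|X|^2$, this proves the stated bound on $\Delta_n$.

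For $s>0$, partition $\mathbb R^r$ into congruent cubes $Q$ of diameter $s$, and set
$$
p_Q=\mathbb P(X\in Q),\qquad \nu(s)=\sum_Q\min\{p_Q,1/n\}.
$$
Then $\mathbb P(\rho>s)\le\sum_Qp_Q(1-p_Q)^n\le\nu(s)$.

Take $s=1$, and let $k$ be the number of inner samples in the cube of $X_0$. If $k\ge1$, then $g\le a_0/S\le k^{-2}\sum a_0/a_j$, with the sum taken over those samples. Hence $\mathbb E_Zg\le e/k$. Together with the previous bound, this gives, for all $k\ge0$,
$$
\mathbb E_Zg\le\frac{2e}{k+1}+\rho^2\mathbf 1_{\rho>1}.
$$
Given $X_0\in Q$, the count $k$ is binomial, and $1/(k+1)$ has mean at most $\min\{1,1/(np_Q)\}$. Thus
$$
\Delta_n\le2e\,\nu(1)+\mathbb E\big[\rho^2\mathbf 1_{\rho>1}\big]. \tag{13}
$$
The first term tends to zero by dominated convergence. So does the second, because $\rho\le|X_0-X_1|$ and $\mathbb P(\rho>1)\le\nu(1)$. ∎

For a fixed true map, the coefficient of $\varepsilon$ in (4) tends to zero as $n,N\to\infty$, uniformly over surrogates. The right side of (4) is also at most $(2K_r+1)\varepsilon^2+\Delta_n+1/(4N)$. Once $\Delta_n$ and $1/N$ are below a tolerance $\tau$, a surrogate error of order $\sqrt\tau$ therefore changes the estimate by $O(\tau)$. A linear bound would require a surrogate error of order $\tau$.

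With $N=1$, (4) bounds the error in the logarithm of a single estimated normalization constant. The first example in Section 4.1 shows that this error can be of first order.

### 3.5 Sharp rates under a moment bound

Suppose that the prior has no atoms, as is the case for the Gaussian priors of [1]. For $2\le q<\infty$ and a signal-to-noise ratio $\sigma\ge1$, define the worst-case error
$$
\mathcal E=\sup\big\{\mathbb E|\Psi^{nn}-\Psi^{dl}|:\ \mathbb E|X|^q\le\sigma^q,\ \mathbb E|V|^2\le\varepsilon^2\big\}.
$$
The supremum is over all measurable maps and surrogates. Let
$$
\theta=\frac{qr}{q+r},\qquad h=\sigma n^{-1/r},\qquad
\delta_n=\begin{cases}\sigma\,n^{1/q-1/2},&\theta<2,\\ h\,(\log (en))^{1/r},&\theta=2,\\ \min\{h,h^{\theta/2}\},&\theta>2.\end{cases}
$$
From now on, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $q$ and $r$.

**Theorem 2.** *For all $\varepsilon>0$, $\sigma\ge1$ and $n,N\ge1$,*
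$$
\mathcal E\asymp\varepsilon^2+\frac{\varepsilon}{\sqrt N}+\varepsilon\,\delta_n .
$$

*Proof.* The lower bound is proved in Sections 4.1 and 4.2. For the upper bound, by (4) and (13) it suffices to show that $\mathbb E|X|^q\le\sigma^q$ implies
$$
\nu(1)+\mathbb E\big[\rho^2\mathbf 1_{\rho>1}\big]\lesssim\delta_n^2. \tag{14}
$$
We use a covering argument familiar from nearest neighbor regression with unbounded data; see [15].

Put $\lambda=\sigma n^{1/q}\ge1$, so that $h^\theta=\lambda^\theta/n$. We have
$$
\mathbb E[\rho^2\mathbf 1_{\rho>\lambda}]\le\lambda^{2-q}\,\mathbb E|X_0-X_1|^q\le2^q\lambda^2/n .
$$
The left side of (14) is therefore at most
$$
2\nu(1)+\int_1^\lambda2s\,\nu(s)\,ds+2^q\lambda^2/n. \tag{15}
$$
Counting the cubes that meet the centered ball of radius $R$ gives
$$
\nu(s)\lesssim\frac{1+(R/s)^r}{n}+\mathbb P(|X|>R). \tag{16}
$$
For $s\le\lambda$, take $R=s(\lambda/s)^{\theta/r}$. Markov's inequality and $\nu\le1$ yield $\nu(s)\lesssim\min\{1,(h/s)^\theta\}$.

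If $\theta<2$, it follows that (15) is $\lesssim\lambda^2/n=\delta_n^2$.

If $\theta>2$, the first two terms of (15) are $\lesssim\min\{h^2,h^\theta\}=\delta_n^2$. So is the third, because $\lambda^2/n$ is at most both $\lambda^\theta/n=h^\theta$ and $\lambda^2n^{-2/\theta}=h^2$.

If $\theta=2$, then $h^2=\lambda^2/n$. Everything in (15) is $\lesssim h^2$ except the part of the integral over $s\ge h$. There we use (16) with $R=\tau s^{2/q}\lambda^{2/r}$, where $\tau>0$. Since $2/q+2/r=1$,
$$
(R/s)^r=\tau^r\lambda^2/s^2,\qquad \int_0^\infty2s\,\mathbb P(|X|>R)\,ds=\tau^{-q}\lambda^{2-q}\,\mathbb E|X|^q\le\tau^{-q}h^2 .
$$
Hence $\int_h^\lambda2s\,\nu(s)\,ds\lesssim h^2(1+\tau^r\log n+\tau^{-q})$. The choice $\tau=(\log(en))^{-1/(q+r)}$ gives (14), because $q/(q+r)=2/r$. ∎

The worst-case error is thus of order $\varepsilon^2$ exactly when $N\gtrsim\varepsilon^{-2}$ and $\delta_n\lesssim\varepsilon$. For $q=2$ we have $\delta_n=\sigma$. So under second moments alone, the linear term vanishes in the limit for each true map, but not uniformly over true maps.

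### 3.6 Design selection with the contrastive estimator

The estimator $\Psi_+^{nn}$ costs one more surrogate evaluation per outer iteration than $\Psi^{nn}$, and no more PDE solves. Its surrogate error has a bound that is independent of $n$, $r$ and the size of the true map.

**Theorem 3.** *Under (1), for all $n,N\ge1$,*
$$
0\le\mathbb E[\Psi_+^{nn}-\Psi_+^{dl}]\le\frac{\varepsilon^2}2,\qquad \mathbb E|\Psi_+^{nn}-\Psi_+^{dl}|\le\frac{\varepsilon^2}2+\frac\varepsilon{\sqrt N}.
$$
*Suppose that (1) holds for every design, that all designs use the same parameter samples, and that $\mathbb E\max_{\mathbf W}|V(\mathbf W)|^2\le\varepsilon^2$. Then*
$$
\mathbb E\max_{\mathbf W\in\mathcal W}|\Psi_+^{nn}(\mathbf W)-\Psi_+^{dl}(\mathbf W)|\le\varepsilon^2+\frac{2\log(2|\mathcal W|)}{N}. \tag{17}
$$

*Proof.* The first two bounds were obtained in Step 1 of the proof of Theorem 1.

Let $\ell=\log(2|\mathcal W|)$. Let $T_{\mathbf W}$ and $T'_{\mathbf W}$ be the sums of $D^+$ and $\Lambda$ over the outer iterations. Then
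$$
|T_{\mathbf W}|\le|T_{\mathbf W}+T'_{\mathbf W}|+\max\{-T_{\mathbf W},-T'_{\mathbf W}\}.
$$
By Jensen's inequality and (5), the maximum over $\mathbf W$ of the last term has mean at most
$$
\log\sum_{\mathbf W}\mathbb E\big[e^{-T_{\mathbf W}}+e^{-T'_{\mathbf W}}\big]=\ell .
$$

Let $\Omega$ be the sum of $\max_{\mathbf W}|V_0(\mathbf W)|^2$ over the outer iterations, so that $\mathbb E\Omega\le N\varepsilon^2$. Condition on the parameter samples. By (6), $T_{\mathbf W}+T'_{\mathbf W}$ is then Gaussian, with mean in $[0,\Omega/2]$ and variance at most $\Omega$. The Gaussian maximal inequality gives
$$
\mathbb E\max_{\mathbf W}|T_{\mathbf W}+T'_{\mathbf W}|\le N\varepsilon^2/2+\varepsilon\sqrt{2\ell N}.
$$
Dividing by $N$ and using $\varepsilon\sqrt{2\ell/N}\le\varepsilon^2/2+\ell/N$ proves (17). ∎

The hypothesis on $\max_{\mathbf W}|V(\mathbf W)|$ also follows from those of [1], since a design only selects entries of $\tilde{\mathbf F}_d-\mathbf F_d$. Measured by $\Psi_+^{dl}$, the expected loss from maximizing $\Psi_+^{nn}$ instead is at most twice the right side of (17). Here $|\mathcal W|\le d^r$.

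## 4 Worst-case examples

We specify each example by a finitely supported law of $(X,V)$. Since the prior has no atoms, every such law is realized by measurable maps with finitely many values. Let $e_1$ be the first basis vector, and let $Y^1$ and $Z^1$ be the first coordinates of $Y$ and $Z$.

Given the samples and the noise, draw $J\in\{1,\dots,n\}$ with probabilities $a_j/S$. For every law admissible in the definition of $\mathcal E$, the first line of (11) gives
$$
\mathcal E\ge-\mathbb ED\ge\mathbb E\langle Y-X_J,V_J\rangle-\tfrac12\mathbb E|V_J|^2. \tag{18}
$$

### 4.1 One-point and two-point problems

Take $X=0$ and $V=\varepsilon e_1$. Then $D=\varepsilon^2/2-\varepsilon Z^1$, so $\Psi^{nn}-\Psi^{dl}\sim\mathcal N(\varepsilon^2/2,\varepsilon^2/N)$. Hence
$$
\mathcal E\ge\max\big\{\varepsilon^2/2,\ \varepsilon\sqrt{2/(\pi N)}\big\}. \tag{19}
$$
Here $D^+=D$, so the bias bound in Theorem 3 is attained. It remains to prove $\mathcal E\gtrsim\varepsilon\delta_n$.

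Next take $X=\sigma\zeta e_1$ and $V=-\varepsilon\zeta e_1$, where $\zeta$ is a uniform random sign. Then
$$
\langle Y-X_J,V_J\rangle=\varepsilon(\sigma-Y^1\zeta_J).
$$
Condition on the inner samples, and suppose that $k$ of them have positive sign. If $k\in\{0,n\}$, then $Y^1\zeta_J$ has mean zero. Otherwise put $b=\frac12\log\frac k{n-k}$. By the symmetry of $Y^1$, the mean is
$$
\mathbb E\big[Y^1\tanh(\sigma Y^1+b)\big]=\mathbb E\frac{Y^1\sinh(2\sigma Y^1)}{\cosh(2\sigma Y^1)+\cosh(2b)}\le\mathbb E\big[Y^1\tanh(\sigma Y^1)\big]=\sigma .
$$
The last equality uses $\tanh(\sigma Y^1)=\mathbb E[\zeta_0\mid Y]$.

Thus (18) gives $\mathcal E\ge2^{1-n}\varepsilon\sigma-\varepsilon^2/2$. Combined with (19), this yields $\mathcal E\ge2^{-n}\varepsilon\sigma$. Since $\delta_n\le\sigma$, the lower bound of Theorem 2 holds for $n\le n_0$, for any $n_0$ that depends only on $q$ and $r$.

### 4.2 A problem with rare pairs of outputs

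For large $n$ we use pairs of atoms. The inner loop usually finds the first atom of a pair and often misses the second. The surrogate moves the first atom toward the second.

Let $L\ge2$ be a constant to be fixed at the end. The implied constants below do not depend on $L$, and we assume $n\ge n_0(q,r,L)$. Given points $c_i$ and lengths $s_i$, $1\le i\le I$, put $c_i'=c_i+s_ie_1$. Let $X$ have mass $L/n$ at each $c_i$, mass $1/n$ at each $c_i'$, and the remaining mass at $0$. We arrange the following properties.

(a) $I\le n/(4L)$ and $\mathbb E|X|^q\le\sigma^q$.

(b) $s_i\ge L^2$, and every atom other than $c_i$ and $c_i'$ is farther than $11s_i$ from $c_i$.

(c) Every nonzero atom $x$ satisfies $|x|^2\ge50\log n$.

(d) $\Sigma:=n^{-1}\sum_is_i^2\gtrsim L^{-\gamma}\delta_n^2$ for some $\gamma=\gamma(q,r)$.

*Placement of the atoms.* An $(R,k)$-grid consists of the $k^r$ pairs with $c_i\in\{R(1+j/k):0\le j<k\}^r$ and $s_i=R/(25k)$. Its atoms lie in $[R,2R]^r$. We use a union of grids whose values of $R$ differ by factors of at least $4$. Two such grids are separated by at least half the larger $R$, so the separation in (b) holds.

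Recall that $\lambda=\sigma n^{1/q}\ge n^{1/q}$, and let $\lambda_0=\lambda/(4L\sqrt r)$. Properties (a)–(c) hold if
$$
\sum k^r\le\frac n{4L},\qquad \sum k^rR^q\le\lambda_0^q,\qquad \frac Rk\ge25L^2,\qquad R^2\ge50\log n. \tag{20}
$$
The sums run over the grids, and the last two conditions apply to each grid. Also $\Sigma=(625n)^{-1}\sum k^{r-2}R^2$. There are three cases.

- If $\theta<2$, use one grid with $k=1$ and $R=\lambda_0$. Then $\Sigma=\lambda_0^2/(625n)$.

- If $\theta>2$, use one grid with
$$
k=\Big\lfloor\min\Big\{\Big(\frac n{4L}\Big)^{1/r},\Big(\frac{\lambda_0}{25L^2}\Big)^{\theta/r}\Big\}\Big\rfloor,\qquad R=\lambda_0k^{-r/q}.
$$
Then $R/k=\lambda_0k^{-r/\theta}\ge25L^2$ and $R\ge\lambda_0^{\theta/r}$. Moreover,
$$
\Sigma=\frac{\lambda_0^2\,k^{r(1-2/\theta)}}{625n}\gtrsim L^{-\gamma}\,\frac{\lambda^2}{n}\min\{n,\lambda^\theta\}^{1-2/\theta}=L^{-\gamma}\min\{h^2,h^\theta\}.
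$$

- If $\theta=2$, fix an integer $b\ge4^{q/r}$, and let $\ell\asymp\log n$ be the largest integer with $b^{r\ell}\le n^{1/q}$. Use the grids with $k=b,b^2,\dots,b^\ell$ and $R=\lambda_0(\ell k^r)^{-1/q}$. Then $\sum k^r\le2n^{1/q}$ and $R\ge R/k\ge\lambda_0\ell^{-1/q}n^{-1/(2q)}$. Moreover, $\Sigma=\lambda_0^2\ell^{2/r}/(625n)$.

In each case, (20) and (d) hold for $n\ge n_0(q,r,L)$, uniformly in $\sigma\ge1$.

*The surrogate.* Let $V=v(X)$, where $v(c_i)=ts_ie_1$ and $v=0$ at all other atoms. Choose $t>0$ so that $\mathbb E|V|^2=t^2L\Sigma=\varepsilon^2$.

Define $X^\circ=c_i$ if $X_0=c_i'$ and no inner sample equals $c_i'$. In all other cases let $X^\circ=X_0$. Since $X^\circ$ is independent of $Z$,
$$
\mathbb E\langle Y-X^\circ,v(X^\circ)\rangle=t(1-1/n)^n\,\Sigma\ge t\Sigma/4,\qquad \mathbb E|v(X^\circ)|^2\le t^2(L+1)\Sigma .
$$

Let $u=|X_J-X^\circ|$. If $u>0$, then (b) gives $u\ge1$ and $|X_0-X^\circ|\le u$. It also shows that $v(X_J)$ and $v(X^\circ)$ both lie in $[0,tu]\,e_1$. Therefore, in all cases,
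$$
\begin{aligned}
\big|\langle Y-X_J,V_J\rangle-\langle Y-X^\circ,v(X^\circ)\rangle\big|
&=\big|\langle X^\circ-X_J,V_J\rangle+\langle Y-X^\circ,V_J-v(X^\circ)\rangle\big|\\
&\le t(2+|Z^1|)u^2,
\end{aligned}
$$
and $|V_J|^2\le|v(X^\circ)|^2+t^2u^2$. We show below that, for a suitable $L=L(q,r)$,
$$
\mathbb E\big[(2+|Z^1|)u^2\big]\le\Sigma/8. \tag{21}
$$
Then (18) gives
$$
\mathcal E\ge\tfrac18t\Sigma-\tfrac12t^2(L+2)\Sigma\ge\tfrac18\varepsilon\sqrt{\Sigma/L}-\varepsilon^2 .
$$
Together with (19) and (d), this proves $\mathcal E\gtrsim\varepsilon\delta_n$.

*Proof of (21).* Call $c_i$ the base of both $c_i$ and $c_i'$, and call $0$ its own base. Each base has mass at least $L/n$. Let $\mathcal A$ be the event that no inner sample equals the base of $X_0$.

Put $T=|X_J-X_0|$. We have $|X_0-X^\circ|\le\rho\le T$, and so $u\le2T$. Suppose that $\mathcal A$ fails and $T\le10\rho$. If $\rho=0$, then $X_J=X_0=X^\circ$. Otherwise $X_0=c_i'$ for some $i$ and $\rho=s_i$, and (b) forces $X_J=c_i=X^\circ$. Hence
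$$
u^2\le400\rho^2\mathbf 1_{\mathcal A}+4T^2\mathbf 1_{T>10\rho}. \tag{22}
$$

For the first term, let $\rho'\ge\rho$ be the distance from $X_0$ to the nearest of the first $\lfloor n/2\rfloor$ inner samples. Given these samples and $X_0$, the others all miss the base of $X_0$ with probability at most $e^{-L/2}$. By (b), $\rho'$ is either $0$ or larger than $1$. Applying (14) with $\lfloor n/2\rfloor$ samples gives
$$
\mathbb E\big[(2+|Z^1|)\rho^2\mathbf 1_{\mathcal A}\big]\lesssim e^{-L/2}\delta_{\lfloor n/2\rfloor}^2\lesssim e^{-L/2}\delta_n^2\lesssim L^\gamma e^{-L/2}\,\Sigma .
$$

For the second term, condition on $X_0,\dots,X_n$. Let $X_0+\alpha'$ be a nearest inner sample. Let $x=X_0+\alpha$ be an atom with $|\alpha|>10|\alpha'|$, and suppose that it occurs $n_x$ times among the inner samples. Its total weight is at most both $1$ and $n_x\varphi(Z-\alpha)/\varphi(Z-\alpha')$. The conditional probability that $X_J=x$ is therefore at most
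$$
\mathbb E_Z\Big(\frac{n_x\varphi(Z-\alpha)}{\varphi(Z-\alpha')}\Big)^{1/2}
=\sqrt{n_x}\exp\Big(\frac{|\alpha-\alpha'|^2}8-\frac{|\alpha|^2-|\alpha'|^2}4\Big)\le\sqrt{n_x}\,e^{-2|\alpha|^2/25}.
$$
By Cauchy–Schwarz and $n_x^{1/4}\le n_x$, the conditional mean of $(2+|Z^1|)\mathbf 1_{X_J=x}$ is at most $3n_xe^{-|\alpha|^2/25}$. Writing $p_x$ for the mass of $x$, we obtain
$$
\mathbb E\big[(2+|Z^1|)T^2\mathbf 1_{T>10\rho}\big]\lesssim n\sum_{x\ne x'}p_xp_{x'}e^{-|x-x'|^2/50}\lesssim\frac{L^2I}{n}\le\frac{\Sigma}{L^2}.
$$
In the middle inequality, the terms with $x=0$ or $x'=0$ are bounded using (c). For the other terms we use $p_x,p_{x'}\le L/n$ and $\sum_{x'}e^{-|x-x'|^2/50}\lesssim1$, which holds because the atoms are at least $1$ apart.

By (22), the left side of (21) is thus $\lesssim(L^\gamma e^{-L/2}+L^{-2})\Sigma$. A large enough $L=L(q,r)$ gives (21). This choice fixes $n_0$, and Section 4.1 covers $n\le n_0$. The proof of Theorem 2 is complete. ∎

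### 4.3 A problem with many sensors

In high dimension, one point can be the nearest neighbor of a great many others, an effect known as hubness [16]. A rare surrogate error at such a point affects a fixed fraction of all outer iterations.

**Proposition 1.** *Let $r\ge300$ and $n=\lfloor e^{r/128}\rfloor$. There are $\varepsilon>0$, a map and a surrogate satisfying (1) such that, for every $N$,*
$$
\mathbb E[\Psi^{nn}-\Psi^{dl}]\ge\frac{\sqrt n}{40}\Big(\varepsilon^2+\varepsilon\sqrt{\Delta_n}+\frac\varepsilon{\sqrt N}\Big).
$$
*In particular, any constant that can replace $K_r$ in (4) grows exponentially in $r$.*

*Proof.* Note that $n\ge10$. Let $\Theta$ be uniform on $\{\pm r^{-1/2}\}^r$. Independently, let $\beta$ equal $0$ with probability $1/n$ and $1$ otherwise. Take $X=\sigma\beta\Theta$, $\tilde X=\sigma\Theta$ and $\varepsilon=\sigma/\sqrt n$.

The quantity $\log S+\frac12\min_{j\ge1}|Y-X_j|^2$ is bounded in terms of $n$ and $r$, and the same holds with tildes. Hence
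$$
\lim_{\sigma\to\infty}\frac{2\,\mathbb ED}{\sigma^2}=\mathbb E\min_{j\ge1}|\beta_0\Theta_0-\Theta_j|^2-\mathbb E\min_{j\ge1}|\beta_0\Theta_0-\beta_j\Theta_j|^2 .
$$
The sub-Gaussian maximal inequality gives $\mathbb E\max_{j\ge1}\langle\Theta_0,\Theta_j\rangle\le\sqrt{2(\log n)/r}\le1/8$. The first term is therefore at least $0.9\,(2-1/4)=1.575$.

In the second term, the minimum is at most $1$ if some inner $\beta_j$ vanishes. Otherwise its conditional mean is at most $2$. So this term is at most $1+(1-1/n)^n\le1+1/e<1.37$.

For large $\sigma$ we conclude that $\mathbb ED\ge\sigma^2/10=\sqrt n\,\varepsilon\sigma/10$. Since $\Delta_n\le\log2+2\sigma^2\le4\sigma^2$, the bracket in the statement is at most $4\varepsilon\sigma$. ∎

## 5 Conclusions

When the true model generates the outer data, a surrogate in the inner loop perturbs the DLMC estimate at second order in its error, apart from two cross terms with the sampling errors. We determined the worst-case order of all three terms over moment classes. The constant is necessarily exponential in the number of sensors, so for many sensors the bounds for the contrastive estimator are the ones of practical use.

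The lower bounds use maps with finitely many values. They leave open whether the term $\varepsilon\delta_n$ can be reduced for smooth maps arising from a specific PDE. The analysis also assumes fresh inner samples for each outer iteration, as in [1], and does not cover shared inner samples.

## References

[1] K. Wu, T. O'Leary-Roseberry, P. Chen, O. Ghattas. Large-scale Bayesian optimal experimental design with derivative-informed projected neural network. arXiv:2201.07925 (2022).

[2] D.-L. Duong, T. Helin, J. R. Rojo-Garcia. Stability estimates for the expected utility in Bayesian optimal experimental design. Inverse Problems 39 (2023). arXiv:2211.04399.

[3] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. IEEE Trans. Inf. Theory 62 (2016).

[4] T. Helin, Y. Marzouk, J. R. Rojo-Garcia. Bayesian optimal experimental design with Wasserstein information criteria. arXiv:2504.10092 (2025).

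[5] D. Wu, L. Liang, H. Yang. Beyond expected information gain: stable Bayesian optimal experimental design with integral probability metrics and plug-and-play extensions. arXiv:2604.21849 (2026).

[6] J. Go, P. Chen. Accurate, scalable, and efficient Bayesian optimal experimental design with derivative-informed neural operators. arXiv:2312.14810.

[7] J. Beck, B. M. Dia, L. Espath, Q. Long, R. Tempone. Fast Bayesian experimental design: Laplace-based importance sampling for the expected information gain. Comput. Methods Appl. Mech. Engrg. 334 (2018).

[8] T. Goda, T. Hironaka, T. Iwamoto. Multilevel Monte Carlo estimation of expected information gains. arXiv:1811.07546 (2018).

[9] T. E. Coons, X. Huan. A multi-fidelity estimator of the expected information gain for Bayesian optimal experimental design. arXiv:2501.10845 (2025).

[10] B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. ICML (2019).

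[11] A. Foster, M. Jankowiak, E. Bingham, P. Horsfall, Y. W. Teh, T. Rainforth, N. Goodman. Variational Bayesian optimal experimental design. NeurIPS (2019).

[12] A. Foster, M. Jankowiak, M. O'Meara, Y. W. Teh, T. Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. AISTATS (2020). arXiv:1911.00294.

[13] A. R. Barron. Entropy and the central limit theorem. Ann. Probab. 14 (1986).

[14] C. J. Stone. Consistent nonparametric regression. Ann. Statist. 5 (1977).

[15] M. Kohler, A. Krzyżak, H. Walk. Rates of convergence for partitioning and nearest neighbor regression estimates with unbounded data. J. Multivariate Anal. 97 (2006).

[16] M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. J. Mach. Learn. Res. 11 (2010).
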